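# Mixed fractional stable processes at the boundary of identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a fractional Brownian motion with Hurst parameter $H$ and an independent linear fractional stable motion with parameters $(\overline H,\beta)$, observed on $[0,1]$. Mies and Podolskij estimate such a stable component when $\varepsilon=H+1/\beta-\overline H>0$. We describe the statistical problem at and near the boundary $\varepsilon=0$, which requires $1<\beta<2$ and $H<1-1/\beta$. On the boundary, the law of the sum is neither equivalent nor singular to its Gaussian part. We find its Lebesgue decomposition: the singular part comes exactly from the jumps of the driving process that exceed an explicit constant. For $n$ equidistant observations and $\varepsilon\log n\to u\in\mathbb R$, the log-likelihood ratio against the Gaussian part, divided by $\log n$, has a compound Poisson limit, and $\beta$ cannot be estimated consistently. When $\varepsilon\to0$ and $\varepsilon\log n\to\infty$, we determine the minimax risk for $\beta$ and $\overline H$ under bounded loss, including the constant. Randomized estimators that use none of the five parameters come arbitrarily close to this risk.

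## 1 Introduction

### 1.1 Overview

Let $Z^\beta$ be a Lévy process with $\mathbb E\exp(i\lambda Z_1^\beta)=\exp(-|\lambda|^\beta)$. The linear fractional stable motion (lfsm) with Hurst parameter $H\in(0,1)$ is
$$Y_t^{H,\beta}=\int_{-\infty}^t\Big[(t-s)_+^{H-1/\beta}-(-s)_+^{H-1/\beta}\Big]dZ_s^\beta .$$
For $\beta=2$ it is a fractional Brownian motion. Mies and Podolskij (2022) construct estimators for sums of independent processes of this type. Their smooth threshold method treats stable components lying underneath a rougher Gaussian one. The basic model of this kind is
$$X_t=aY_t^{H,2}+bY_t^{\overline H,\beta},\qquad \varepsilon:=H+\frac1\beta-\overline H. \tag{1}$$
Given $X_{1/n},\dots,X_{1}$, they estimate the indices $\beta$ and $\overline H$ of the leading stable component at the rate
$$n^{-\beta\varepsilon/2}(\log n)^{\beta/4}, \tag{2}$$
provided that $\varepsilon>0$ (their Theorem 3.2 and Tables 1 and 2). They leave open whether their conditions and rates are sharp.

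This paper determines what is possible at the edge of this region. Since $\overline H<1$, the value $\varepsilon=0$ can occur only if $1<\beta<2$ and $H<1-1/\beta$. We assume this throughout.

A jump of size $x$ of the driver $L=bZ^\beta$ at time $\tau$ adds the cusp $x(t-\tau)_+^{H-\varepsilon}$ to the path. At $\varepsilon=0$ the cusp scales like the Gaussian noise, so every scale carries the same amount of evidence for it. This evidence competes with the number of possible locations, and the two balance at the jump size
$$x_c=2a\sqrt\pi\,\frac{\Gamma(H+\frac12)}{\Gamma(H+1)}. \tag{3}$$
We obtain three results for model (1).

1. **On the boundary** $\varepsilon=0$, the infinitely many jumps below $x_c$ leave the law of the path equivalent to the Gaussian law. The finitely many jumps above $x_c$ can be read off the path exactly.
2. **In the window** $\varepsilon\log n\to u\in\mathbb R$, the normalized log-likelihood ratio converges to an explicit sum over the jumps of $L$. No estimator of $\beta$ is consistent.
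3. **In the layer** $1/\log n\ll\varepsilon\ll1$, the minimax error for $\beta$ is that of a normal variable with variance $\beta^2/N_n$, where
$$N_n=\frac2\pi\Gamma(\beta)\sin\Big(\frac{\pi\beta}2\Big)\Big(\frac b{x_c}\Big)^\beta\Big(\frac{n^{2\varepsilon}-1}{2\varepsilon\log n}\Big)^{\beta/2}. \tag{4}$$
The rate $N_n^{-1/2}$ is smaller than the expression (2) by a factor of order $\varepsilon^{\beta/4}$.

### 1.2 Related work

(i) **Boundaries in mixed models.** For two fractional Brownian motions the boundary is $H_2=H_1+1/4$ (Cheridito, 2001; van Zanten, 2007). For two stable Lévy processes it is $\beta_2=\beta_1/2$ (Aït-Sahalia and Jacod, 2012). In both cases the laws on the boundary are singular. Cai et al. (2026) study local asymptotic normality at the Gaussian boundary. Aït-Sahalia and Jacod (2008) obtain information bounds for Brownian motion plus a stable Lévy process, a model with $\varepsilon=1/2$. We are not aware of earlier results for (1) at or near $\varepsilon=0$.

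(ii) **Randomly started signals.** The closest earlier work is that of Davis and Monroe (1984). They add a single cusp $x(t-\tau)_+^{1/2}$ with uniform $\tau$ to a standard Brownian motion, and prove absolute continuity for $0<x<2$ and singularity for $x>\sqrt8$. The likelihood ratio of such a random shift is a Gaussian multiplicative chaos (Kahane, 1985; Shamov, 2016). That theory gives the sharp constant for one cusp, and we claim no novelty for it. Indeed, (3) equals $\sqrt8$ for standard Brownian motion. Our problem involves a dense infinite family of cusps, discrete sampling, a near-critical exponent, and estimation of the jump intensity. The barrier in Lemma A.4 is a standard device from chaos theory, see Berestycki (2017). The truncation in Lemma A.3 is familiar from sparse detection (Ingster, 1997). Formula (6) below is analogous to the free energy of the continuous random energy model (Bovier and Kurkova, 2004).

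(iii) **Tail index estimation.** Our estimator is a version of that of Hill (1975). Counting jumps above several thresholds is the method of Aït-Sahalia and Jacod (2009). Adding simulated noise to correct for measurement error goes back to Cook and Stefanski (1994). In our setting a scaling identity makes their extrapolation step unnecessary.

### 1.3 Outline of the paper

Section 2 contains the likelihood theory on the boundary and in the window. Section 3 gives the minimax risk (Section 3.1), the estimator (Section 3.2), and a discussion (Section 3.3). Appendix A develops bounds for cusps in white noise. The main results are proved in Appendix B.

### 1.4 Notation

The parameter is $\theta=(a,H,b,\beta,\varepsilon)$, with $(a,H,b,\beta)$ in
$$\mathcal U=\{a,b>0,\ 1<\beta<2,\ 0<H<1-1/\beta\}.$$
In particular $H<1/2$. We put $G=aY^{H,2}$, $\alpha=H-\varepsilon$, and $k_s(t)=(t-s)_+^\alpha-(-s)_+^\alpha$. The Lévy measure $\nu$ of $L$ satisfies
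$$\nu(|x|>y)=c_\beta(b/y)^\beta,\qquad c_\beta=\tfrac2\pi\Gamma(\beta)\sin(\pi\beta/2),$$
and $\nu_B$ is its restriction to $\{|x|\in B\}$. For a symmetric Lévy measure $\mu$, let $L^\mu$ be the corresponding symmetric pure jump process and $J^\mu=\int_0^1k_s\,dL^\mu_s$. On $[0,1]$ we then have
$$X=G+R+J^\nu,\qquad R=\int_{-\infty}^0k_s\,dL_s .$$
The terms in such sums are always independent.

The laws of $(X_{i/n})_{i=1}^n$ and $(G_{i/n})_{i=1}^n$ are $P_n^\theta$ and $Q_n$. We write $d_n(U,U')$ for the total variation distance between the laws of two processes sampled on this grid. For $A\subset\mathbb R^n$, the statement $U\in A$ refers to the sample. We set
$$V(d)=\int_d^1r^{-1-2\varepsilon}dr,\qquad V_n=V(1/n).$$
The variable $\mathcal N$ is standard normal. Constants $c,C$ are uniform on compact subsets of $\mathcal U$ and for sufficiently small $|\varepsilon|\le1/20$. "With high probability" means with probability tending to one.

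## 2 Likelihood theory at the boundary

To extract cusps from the path, we use a filter that collects evidence from many scales. For $p\in(0,1)$, a length $\ell\in\mathbb N$ and a mesh $\Delta>0$, let
$$F^{\Delta}_{p,\ell}X(t)=\sum_{j=1}^{\ell}j^{-1-p}\Big[(X_{t+j\Delta}-X_t)-\cos(\pi p)\,(X_{t-j\Delta}-X_t)\Big]. \tag{5}$$
A cusp starting at $t$ does not affect the backward increments. Their role is to cancel part of the noise.

**Theorem 2.1 (Lebesgue decomposition).** *Let $(a,H,b,\beta)\in\mathcal U$ and $\varepsilon=0$, and let $P$ and $Q$ be the laws of $X$ and $G$ on $C[0,1]$. Call $\tau\in(0,1)$ visible if $|\Delta L_\tau|>x_c$.*

*(i) Given that there is no visible time, the law of $X$ is equivalent to $Q$. Given that there is at least one, it is singular to $Q$. Hence $Q\ll P$, and the singular part of $P$ has mass*
$$1-\exp\big(-c_\beta(b/x_c)^\beta\big).$$

*(ii) Let $D_n(t)=n^H(\log n)^{-1}F^{1/n}_{H,\lfloor n/\log n\rfloor}X(\lfloor nt\rfloor/n)$, where $n$ runs through the powers of two. Almost surely, the visible times are exactly the $t\in(0,1)$ with $\limsup_n|D_n(t)|>x_c$, and $D_n(\tau)\to\Delta L_\tau$ at each of them.*

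*(iii) $P$ is equivalent to the law of $G_t+\sum_{\tau\text{ visible}}\Delta L_\tau(t-\tau)_+^H$. For fixed $(a,H)$, the boundary laws with different $(b,\beta)$ are all equivalent.*

Partial singularity is familiar for compound Poisson perturbations, which vanish with positive probability. Here the perturbation never vanishes, and its cusps are dense in $[0,1]$.

We now turn to discrete observations and let $\varepsilon$ depend on $n$. For $u\in\mathbb R$, define
$$\Phi_u(y)=\max_{0\le t\le1}\big\{y^2e_u(t)-t\big\},\qquad e_u(t)=\int_0^te^{2us}ds. \tag{6}$$
In units of $\log n$, the first term is the evidence for a jump of size $yx_c$ at scales above $n^{-t}$. The second is the cost of searching $n^t$ locations.

**Theorem 2.2 (Critical window).** *Fix $(a,H,b,\beta)\in\mathcal U$, and let $\theta_n=(a,H,b,\beta,\varepsilon_n)$ with $\varepsilon_n\log n\to u\in\mathbb R$. Construct the processes $X=X^{(n)}$ from the same $G$ and $L$.*

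*(i) As $n\to\infty$,*
$$\frac1{\log n}\log\frac{dP_n^{\theta_n}}{dQ_n}(X)\ \xrightarrow{\ \mathbb P\ }\ \Lambda_u:=\sum_{0<\tau<1}\Phi_u(\Delta L_\tau/x_c).$$

*(ii) If $\theta_n'=(a,H,b',\beta',\varepsilon_n)$ with $(a,H,b',\beta')\in\mathcal U$, then $P_n^{\theta_n}$ and $P_n^{\theta_n'}$ are mutually contiguous. In particular, none of $b,\beta,\overline H$ can be estimated consistently, even if $a,H,\varepsilon_n$ are known.*

The sum $\Lambda_u$ has finitely many nonzero terms, because $\Phi_u$ vanishes near zero.

**Remark 1.** For $u\ge0$ we have $\Phi_u(y)=(y^2e_u(1)-1)_+$. For $u<0$ there are three phases:
$$\Phi_u(y)=\begin{cases}0,&|y|\le1,\\ (y^2-1-\log y^2)/(2|u|),&1<|y|<e^{|u|},\\ y^2e_u(1)-1,&|y|\ge e^{|u|}.\end{cases}$$
In the middle phase, a jump is best detected at a resolution polynomially coarser than that of the data.

**Remark 2.** For $s>0$, the most powerful test of $Q_n$ against $P_n^{\theta_n}$ at level $n^{-s}$ has limiting power $\mathbb P(\Lambda_u>s)$. Indeed, rejecting when the likelihood ratio exceeds $n^s$ achieves this power. Conversely, any test of this level has power at most $P_n^{\theta_n}(dP_n^{\theta_n}/dQ_n>n^{s-\eta})+n^{-\eta}$, and $\Lambda_u$ has no atom in $(0,\infty)$.

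## 3 Estimation near the boundary

### 3.1 The minimax risk

For $\varepsilon>0$, define
$$x_n=x_c\sqrt{\frac{\log n}{V_n}}=x_c\sqrt{\frac{2\varepsilon\log n}{n^{2\varepsilon}-1}}.$$
The quantity (4) is $N_n(\theta)=\nu(|x|>x_n)$, the expected number of jumps above $x_n$.

Let $\mathbf K\subset\mathcal U$ be compact with nonempty interior, and let
$$\Theta_n=\mathbf K\times[\underline\varepsilon_n,\overline\varepsilon_n],\qquad \underline\varepsilon_n\le\overline\varepsilon_n,\quad \underline\varepsilon_n\log n\to\infty,\quad\overline\varepsilon_n\to0.$$
Uniformly on $\Theta_n$ we have $N_n\to\infty$ and $N_n=n^{o(1)}$. Let the loss $w\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$.

**Theorem 3.1 (Minimax risk).** *With infima over all, possibly randomized, estimators based on $X_{1/n},\dots,X_1$,*
$$\lim_{n\to\infty}\inf_{\widehat\beta}\sup_{\theta\in\Theta_n}\mathbb E_\theta\, w\Big(\sqrt{N_n(\theta)}\,\frac{\widehat\beta-\beta}{\beta}\Big)
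=\lim_{n\to\infty}\inf_{\widehat{\overline H}}\sup_{\theta\in\Theta_n}\mathbb E_\theta\, w\Big(\beta\sqrt{N_n(\theta)}\,\big(\widehat{\overline H}-\overline H\big)\Big)=\mathbb E\,w(\mathcal N).$$
*The lower bounds remain valid if $a$, $H$ and $\varepsilon$ are known.*

Thus the sample is worth as much, for estimating $\beta$, as an exact list of the jumps of $L$ that exceed $x_n$.

### 3.2 Estimation via added noise

Jump sizes measured by the filter contain errors, and so do their estimated locations. Since $N_n$ may exceed every power of $\log n$, even a logarithmically small bias would matter. We remove the bias by a scaling identity. If $G'$ is an independent copy of $G$ and $c\ge1$, then
$$\frac{X+\sqrt{c^2-1}\,G'}{c}\ \overset d=\ G+\frac bc\,Y^{\overline H,\beta}. \tag{7}$$
The noise keeps its law, while the jump intensity is multiplied by exactly $c^{-\beta}$. The expected number of isolated detections should therefore change by this factor, whatever errors the detector makes.

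Fix a small $\delta>0$, and put $\gamma=\delta^{1/4}$ and $\ell=\lfloor n^\delta\rfloor$. The estimator has four steps.

1. For $m=1,2$, let $A_m$ be the average of $|X_{(i+m)/n}-X_{i/n}|$ over $0\le i\le n-m$. Set $\widehat H=\log_2(A_2/A_1)$ and $\widehat a=n^{\widehat H}A_1/\mu_1(\widehat H)$, where $\mu_1(H)=\mathbb E|Y_1^{H,2}|$. Using independent randomness, simulate $\widehat G'$ with the law of $\widehat aY^{\widehat H,2}$. Put $X^c=(X+\sqrt{c^2-1}\,\widehat G')/c$.

2. Let $\mathcal P_n=[\delta,\frac12]\cap(\log n)^{-2}\mathbb Z$. Let $\sigma_p$ be the standard deviation of $F_{p,\ell}^{1/n}G(t)$, and $\widehat\sigma_p$ its value at $(\widehat a,\widehat H)$. Divide $\{\ell,\dots,n-\ell\}$ into consecutive blocks $I$ of length $\lceil\sqrt n\rceil$, the last one possibly shorter.

3. Let $f$ equal $0$ on $[0,1+\gamma]$ and $1$ on $[1+2\gamma,\infty)$, with linear interpolation in between. Define
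$$T(c)=\sum_If\bigg(\max_{i\in I,\ p\in\mathcal P_n}\frac{|F_{p,\ell}^{1/n}X^c(i/n)|}{\widehat\sigma_p\sqrt{2\log n}}\bigg),\qquad \widehat\beta_\delta=\frac{T(1)}{\int_1^nT(c)\,c^{-1}dc}.$$

4. Let $A_m^*=\max_{0\le i\le n-m}|X_{(i+m)/n}-X_{i/n}|$ and $\ell'=\lfloor\sqrt\ell\rfloor$. Define
$$\widehat\alpha=\frac{\log(A^*_\ell/A^*_{\ell'})}{\log(\ell/\ell')},\qquad\widehat{\overline H}_\delta=\widehat\alpha+1/\widehat\beta_\delta .$$

Whenever one of these expressions is undefined, the estimators take an arbitrary value.

**Theorem 3.2.** *In the setting of Theorem 3.1,*
$$\limsup_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}\mathbb E_\theta\,w\Big(\sqrt{N_n(\theta)}\,\frac{\widehat\beta_\delta-\beta}\beta\Big)\le\mathbb E\,w(\mathcal N).$$
*The same holds for the error $\beta\sqrt{N_n(\theta)}\,(\widehat{\overline H}_\delta-\overline H)$.*

### 3.3 Discussion

Theorem 2.1 shows that the strict inequality $\overline H<H+1/\beta$ of Mies and Podolskij cannot be weakened to include equality. Theorems 2.2 and 3.1 locate the transition to consistency at distance $1/\log n$ from the boundary. The contiguity statement and the minimax lower bounds persist if further independent components with known laws are added, since this only randomizes the data.

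Formula (2) was derived for fixed parameters, and it does not describe this transition. For example, at $\varepsilon_n=\log\log n/(2\log n)$ it equals one, whereas the minimax rate is $(\log\log n/\log n)^{\beta/4}$. The gain arises because a cusp spreads its information over about $1/\varepsilon$ dyadic scales. Increments with boundedly many lags use only a bounded number of these scales.

Our upper bound concerns one Gaussian and one stable component, and we do not determine the constant for fixed $\varepsilon>0$. The estimator is designed to establish sharpness. We make no claim about its performance in moderate samples.

## Appendix A. Cusps in white noise

### A.1 Reduction to white noise

Put $\sigma^2=2a^2\Gamma(H+\frac12)^2$. On $[0,1]$ we can write
$$G_t=\frac{\sigma}{\Gamma(H+\frac12)}\int_0^t(t-r)^{H-1/2}dW_r+G_t^\circ,$$
where $W$ is a standard Brownian motion on $[0,2]$ and $G^\circ$ is independent of $W$. We write $W(h)=\int h\,dW$. Norms and inner products are those of $L_2$.

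For an absolutely continuous $g$ with $g(0)=0$, let
$$\mathcal Dg(r)=\frac1{\sigma\Gamma(\frac12-H)}\int_0^r(r-t)^{-1/2-H}g'(t)\,dt.$$
By the semigroup property of fractional integrals, adding the drift $\mathcal Dg(r)\,dr$ to $dW_r$ adds $g$ to $G$. If a drift $h$ produces $g$ on the grid and $F$ is a linear functional of the sample, the Cauchy–Schwarz inequality gives
$$|Fg|\le\|h\|\,\operatorname{Var}(FG)^{1/2}. \tag{8}$$

For $\tau\in[0,1]$, a beta integral yields
$$\mathcal Dk_\tau(r)=\kappa_\varepsilon(r-\tau)_+^{-1/2-\varepsilon},\qquad\kappa_\varepsilon=\frac{\Gamma(1+\alpha)}{\sigma\Gamma(\frac12-\varepsilon)},\qquad \kappa_0^2x_c^2=2 .$$
This function need not be square integrable, but only the grid values of $k_\tau$ matter. Let $t_0=\lfloor n\tau\rfloor/n$. Define $\widetilde k_\tau$ by interpolating $k_\tau$ linearly on each of the two grid cells of $[t_0,t_0+2/n]$, and leaving it unchanged elsewhere. Set
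$$h_\tau=\mathcal D\widetilde k_\tau\cdot\mathbf 1_{[0,\tau+1]},\qquad h_\tau^d=h_\tau\mathbf 1_{(\tau+d,\tau+1]}\quad(1/n\le d\le1).$$
The drift $h_\tau$ is nonnegative, vanishes before $\tau-1/n$, and produces $k_\tau$ on the grid.

**Lemma A.1.** *We have $h_\tau(r)\le C((r-\tau)\vee n^{-1})^{-1/2-\varepsilon}$. For $\tau,\tau'\in[0,1]$ and $d=|\tau-\tau'|\vee n^{-1}$, each of $\langle h_\tau,h_{\tau'}\rangle$, $\langle h^d_\tau,h_{\tau'}\rangle$ and $\|h_\tau^d\|^2$ equals*
$$\kappa_\varepsilon^2V(d)+O(1+d^{-2\varepsilon}).$$

*Proof.* Since $0\le\widetilde k_\tau'\le Cn^{1-\alpha}$, we have $h_\tau(r)\le Cn^{1/2+\varepsilon}$ for $r\le\tau+3/n$. The function $\widetilde k'_\tau-k_\tau'$ is supported in $[t_0,t_0+2/n]$, has integral zero, and has $L_1$ norm $O(n^{-\alpha})$. For $3/n\le r-\tau\le1$, its contribution to $h_\tau(r)$ is therefore $O(n^{-1-\alpha}(r-\tau)^{-3/2-H})$. In this range,
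$$h_\tau(r)=\kappa_\varepsilon(r-\tau)^{-1/2-\varepsilon}\Big(1+O\Big(\frac1{n(r-\tau)}\Big)\Big).$$
This proves the pointwise bound.

By that bound, the region $r\le\tau+4d$ contributes $O(d^{-2\varepsilon})$ to each inner product. Indeed, on the common support one factor is $O(d^{-1/2-\varepsilon})$, and the other has integral $O(d^{1/2-\varepsilon})$. For $\tau+4d<r\le(\tau\wedge\tau')+1$, each integrand equals $\kappa_\varepsilon^2(r-\tau)^{-1-2\varepsilon}(1+O(d/(r-\tau)))$, and the error integrates to $O(d^{-2\varepsilon})$. The remaining end piece contributes $O(1)$. Finally, $V(d)-V(4d\wedge1)=O(d^{-2\varepsilon})$. ∎

We next treat the jumps before time zero. For a Hilbert space valued function $\varphi_s$ and a symmetric Lévy measure $\mu$,
$$\mathbb P\Big(\Big\|\int\varphi_s\,dL_s^\mu\Big\|>y\Big)\le\iint\Big(1\wedge\frac{x^2\|\varphi_s\|^2}{y^2}\Big)\mu(dx)\,ds, \tag{9}$$
and the stochastic integral exists if the right side is finite. To see this, bound the probability of a jump with $|x|\|\varphi_s\|>y$ by the expected number of such jumps, and apply Chebyshev's inequality to the others.

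**Lemma A.2.** *For $s<0$, we have $\|\mathcal Dk_s\|_{L_2[0,1]}\le C\min(|s|^{-1/8},|s|^{\alpha-1})$. The process $R$ is produced by a drift $\rho$, independent of $G$, with $\mathbb P(\|\rho\|>y)\le Cy^{-\beta}$. Consequently, $G+R$ and $G$ have equivalent laws on $C[0,1]$, and their samples are mutually contiguous, also when $\varepsilon=\varepsilon_n\to0$.*

*Proof.* From $k_s'(t)\le\alpha\min(|s|^{\alpha-1},t^{\alpha-1})$ we obtain
$$0\le\mathcal Dk_s(r)\le C\min(r^{1/2-H}|s|^{\alpha-1},\,r^{-1/2-\varepsilon}).$$
Splitting the integral at $r=|s|\wedge1$ gives the first claim. Since $\beta(1-\alpha)>1$, (9) applied to $\rho=\int_{-\infty}^0\mathcal Dk_s\,dL_s$ gives the second.

On $\{\|\rho\|\le M\}$, the Cameron–Martin formula and Hölder's inequality show that, for every $q>1$ and every measurable $A$,
$$\mathbb P(G+R\in A\mid\rho)\le C_{M,q}\,\mathbb P(G\in A)^{1/q}. \tag{10}$$
The same inequality holds with the two probabilities interchanged. This proves the last claim. ∎

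### A.2 Invisible jumps

Adding the same independent process to two processes does not increase their total variation distance. It also preserves absolute continuity and contiguity. We use these facts without further comment.

**Lemma A.3.** *For all large $n$ and all symmetric Lévy measures $\mu$ on $[-y_n,y_n]$,*
$$d_n(G+J^\mu,G)\le C\int x^2\mu(dx)$$
*in each of the following cases:*

*(i) $\varepsilon_n\log n$ is bounded and $y_n=\delta_0$ is a sufficiently small constant;*

*(ii) $\varepsilon_n\to0$, $u_n:=\varepsilon_n\log n\to\infty$, and $y_n=(1-\eta)x_n$ for a fixed $\eta\in(0,1)$.*

*Proof.* Let $\pi_n(x)=d_n(G+\zeta xk_\tau,G)$, where $\zeta$ is a random sign and $\tau$ is uniform on $[0,1]$. If $\mu$ is finite, condition on the absolute jump sizes and remove the jumps one at a time. This gives
$$d_n(G+J^\mu,G)\le\int\pi_n(|x|)\,\mu(dx).$$
The inequality extends to general $\mu$, because total variation is lower semicontinuous under weak convergence. It remains to show that $\pi_n(x)\le Cx^2$ for $0<x\le y_n$.

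Let $\mathcal L_{\zeta,\tau}=\exp(\zeta xW(h_\tau)-x^2\|h_\tau\|^2/2)$, and let $\mathcal L$ be its average over $(\zeta,\tau)$. Then $\pi_n(x)\le\mathbb E|\mathcal L-1|$. Put $\mathcal K=\langle h_\tau,h_{\tau'}\rangle$ and $d=|\tau-\tau'|\vee n^{-1}$. We have
$$\operatorname{Var}\mathcal L=\iint\big(\cosh(x^2\mathcal K)-1\big)\,d\tau\,d\tau'.$$
Lemma A.1 gives $0\le\mathcal K\le Cd^{-1/8}$. Hence, for every pair $(\tau,\tau')$ satisfying
$$x^2\mathcal K\le C+\tfrac12\log(1/d), \tag{11}$$
the integrand is at most $x^4\mathcal K^2e^{x^2\mathcal K}\le Cx^4|\tau-\tau'|^{-3/4}$, which is integrable. In case (i), $\mathcal K\le C(1+\log(1/d))$. So (11) holds for all pairs if $\delta_0$ is small, and the claim follows.

In case (ii), write $d=n^{-t}$ and $x=yx_n$. We have $d^{-2\varepsilon}=1+2\varepsilon V(d)$ and
$$\frac{V(n^{-t})}{V_n}=e^{-u_n(1-t)}\frac{\sinh(u_nt)}{\sinh u_n}\le te^{-u_n(1-t)}. \tag{12}$$
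Lemma A.1 thus gives
$$x^2\mathcal K\le C+(2+o(1))\,y^2e^{-u_n(1-t)}\log(1/d).$$
If $y\le1/3$, then (11) again holds for all pairs.

Suppose that $1/3<y\le1-\eta$. Then (11) holds whenever $|\tau-\tau'|>n^{-1+\eta/2}$. Let $\widetilde{\mathcal L}$ be the average of $\mathcal L_{\zeta,\tau}\mathbf 1\{\mathcal L_{\zeta,\tau}\le n^{1-\eta}\}$. Under the law with density $\mathcal L_{\zeta,\tau}$, the variable $\log\mathcal L_{\zeta,\tau}$ is normal with mean $v/2$ and variance $v$, where $v\le(2+o(1))(1-\eta)^2\log n$. Therefore $\mathbb E(\mathcal L-\widetilde{\mathcal L})\le n^{-c}$.

In $\mathbb E\widetilde{\mathcal L}^2$, the pairs with $|\tau-\tau'|\le n^{-1+\eta/2}$ contribute at most $2n^{-1+\eta/2}n^{1-\eta}$. After dropping the truncation, the other pairs contribute at most $1+Cx^4$. It follows that $\mathbb E|\mathcal L-1|\le Cx^2+Cn^{-c}$ for some $c>0$. The last term is $O(x^2)$, since $x\ge x_n/3=n^{-o(1)}$. ∎

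### A.3 Finitely many large jumps

**Lemma A.4.** *Let $\varepsilon_n\log n\to u\in\mathbb R$. Fix $z_1,\dots,z_m\in\mathbb R$, and let $U=\sum_iz_ik_{\tau_i}$ with independent uniform times $\tau_i$. Then $\mathbb P(G+U\in A_n)\to0$ in each of the following cases:*

*(i) $Q_n(A_n)\le n^{-s}$ for some $s>\sum_i\Phi_u(z_i/x_c)$;*

*(ii) $\varepsilon_n=0$, $\max_i|z_i|<x_c$, and $Q_n(A_n)\to0$.*

*Proof.* Let $\mathcal T\subset[0,1]^m$ be the set of vectors whose coordinates are more than $3\delta$ apart. Its measure tends to one as $\delta\downarrow0$. Put $S_\tau=\sum_iz_ih_{\tau_i}$. The law of $W$ with drift $S_\tau$, restricted to the event $\{\tau\in\mathcal T\}$, has a density with respect to Wiener measure. Evaluated at the drifted path, this density is
$$\mathcal L=\int_{\mathcal T}\exp\Big(W(S_{\tau'})+\langle S_\tau,S_{\tau'}\rangle-\tfrac12\|S_{\tau'}\|^2\Big)d\tau'.$$
Hence, for every $M>0$,
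$$\mathbb P(G+U\in A_n)\le\mathbb P(\tau\notin\mathcal T)+MQ_n(A_n)+\mathbb P(\tau\in\mathcal T,\ \mathcal L>M). \tag{13}$$

Fix $\tau\in\mathcal T$ and $\eta>0$, and consider the event
$$\mathcal G=\big\{|W(h_{\tau_i}^d)|\le B+\eta\log(1/d)\ \text{ for all }i\text{ and all }d\in[1/n,1]\big\}.$$
As $d$ decreases, $W(h_{\tau_i}^d)$ is a time-changed Brownian motion with variance at most $C\log(1/d)$. Thus $\mathbb P(\mathcal G^c)\le2me^{-cB\eta}$, uniformly in $n$ and $\tau$.

For $\tau'\in\mathcal T$, call $(i,j)$ matched if $|\tau_i-\tau_j'|\le\delta$. Each $i$ and each $j$ belongs to at most one matched pair. Put $d_{ij}=|\tau_i-\tau'_j|\vee n^{-1}$ and
$$\psi=\sum_{\text{matched}}z_jh_{\tau_i}^{d_{ij}},\qquad B'=\sum_{\text{matched}}|z_j|\big(B+\eta\log(1/d_{ij})\big).$$
Then $\mathbf 1_{\mathcal G}\le\exp(B'-W(\psi))$. The expectation on $\mathcal G$ of the integrand of $\mathcal L$ is therefore at most
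$$\exp\Big(B'+\langle S_\tau,S_{\tau'}\rangle-\langle\psi,S_{\tau'}\rangle+\tfrac12\|\psi\|^2\Big).$$
By Lemma A.1 and nonnegativity, inner products of drifts based at points more than $\delta$ apart are bounded. Moreover, $d^{-2\varepsilon_n}$ is bounded on $[1/n,1]$. So the exponent equals
$$B'+O(1)+\sum_{\text{matched}}\big(z_iz_j-\tfrac12z_j^2\big)\kappa_\varepsilon^2V(d_{ij}).$$
Now use $z_iz_j-z_j^2/2\le z_i^2/2$, integrate over $\tau'$, and sum over the finitely many matchings. With $z^*=\max_j|z_j|$ and $\bar r=r\vee n^{-1}$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal L]\le C\prod_{i=1}^m\Big(1+\int_0^1\bar r^{-z^*\eta}\exp\big(\tfrac12z_i^2\kappa_\varepsilon^2V(\bar r)\big)\,dr\Big), \tag{14}$$
where $C$ does not depend on $n$ or $\tau$.

In case (ii), the integrand is $\bar r^{-z^*\eta-z_i^2/x_c^2}$. For small $\eta$ the right side of (14) is bounded, and we take $M$ in (13) to be a large constant.

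In case (i), substitute $r=n^{-t}$ and use $V(n^{-t})=e_{\varepsilon_n\log n}(t)\log n$. The right side of (14) is at most $n^{\sum_i\Phi_u(z_i/x_c)+mz^*\eta+o(1)}$. Choose $\eta$ small, and take $M=n^{s'}$ with $\sum_i\Phi_u(z_i/x_c)+mz^*\eta<s'<s$.

In both cases, Markov's inequality and (13) give the claim, upon letting $B\to\infty$ and $\delta\downarrow0$ at the end. ∎

## Appendix B. Proofs of the main results

### B.1 The filter

The next lemma shows that (5) asymptotically attains the bound (8).

**Lemma B.1.** *Let $\varepsilon\to0$ and $\ell\to\infty$ with $\ell^{-\varepsilon}$ bounded, and let $p=H+\varepsilon+o(1/\log\ell)$. Then $v:=\int_1^\ell r^{-1-2\varepsilon}dr\to\infty$, and uniformly in $\tau\in[t,t+\Delta]$,*
$$F_{p,\ell}^\Delta k_\tau(t)=(1+o(1))\Delta^\alpha v,\qquad\operatorname{Var}F_{p,\ell}^\Delta G(t)=(1+o(1))\Delta^{2H}v/\kappa_0^2 .$$
*For $\ell\Delta\le1$, the response divided by the standard deviation is thus*
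$$(1+o(1))\,\kappa_0\sqrt{V(\Delta)-V(\ell\Delta)}.$$

*Proof.* By scaling, take $\Delta=1$ and $t=0$. The response is
$$\sum_{j\le\ell}j^{-1-p}(j-\tau)^\alpha=\int_1^\ell r^{\alpha-p-1}dr+O(1)=(1+o(1))v.$$
Let $m(\lambda)$ be the value of the filter on the function $r\mapsto e^{i\lambda r}$. By Plancherel's identity,
$$\operatorname{Var}F^1_{p,\ell}G(0)=\frac{\sigma^2}{2\pi}\int_{\mathbb R}|m(\lambda)|^2|\lambda|^{-1-2H}d\lambda. \tag{15}$$
The derivative of $r^{-1-p}(e^{i\lambda r}-1)$ is $O(|\lambda|r^{-1-p})$. Comparing sum and integral gives, for $0<\lambda\le1$,
$$\sum_{j\ge1}j^{-1-p}(e^{ij\lambda}-1)=\Gamma(-p)\lambda^pe^{-i\pi p/2}+O(\lambda).$$
We also have $|e^{-i\pi p/2}-\cos(\pi p)e^{i\pi p/2}|=\sin(\pi p)$ and $|\Gamma(-p)|\sin(\pi p)=\pi/\Gamma(1+p)$. Hence
$$|m(\lambda)|=\frac{\pi|\lambda|^p}{\Gamma(1+p)}+O(|\lambda|+\ell^{-p}),\qquad1/\ell\le|\lambda|\le1.$$
Outside this range, use $|m(\lambda)|\le C\min(1,|\lambda|\ell^{1-p})$. Since $\ell^{H-p}$ is bounded, the error term and the outer ranges have bounded norm in $L_2(|\lambda|^{-1-2H}d\lambda)$. The main term contributes $(1+o(1))\sigma^2\pi v/\Gamma(1+H)^2=(1+o(1))v/\kappa_0^2$ to (15). ∎

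We record two further bounds, valid for $p$ in compact subsets of $(0,1)$. If $g$ is Lipschitz on $[t-\ell\Delta,t+\ell\Delta]$, then
$$|F_{p,\ell}^\Delta g(t)|\le C\operatorname{Lip}(g)\,\Delta\ell^{1-p}. \tag{16}$$
Increments of $G$ over intervals $I,I'$ at distance $D$ have covariance $O(|I||I'|D^{2H-2})$. So if the supports of two filters are at distance $D$, then
$$\big|\operatorname{Cov}\big(F_{p,\ell}^\Delta G(t),F_{p',\ell'}^{\Delta'}G(t')\big)\big|\le C\,\Delta\ell^{1-p}\,\Delta'\ell'^{\,1-p'}D^{2H-2}. \tag{17}$$

### B.2 Proof of Theorem 2.1

The dyadic samples generate the Borel $\sigma$-field of $C[0,1]$. Every Borel set can therefore be approximated by sample events, simultaneously under two given laws. Hence total variation bounds that are uniform in $n$ pass to the path space, and contiguity of the samples implies absolute continuity.

Let $P_B$ be the law of $G+J^{\nu_B}$. Conditioning on the jump sizes, Lemma A.4(ii) gives $P_{(\delta,x_c)}\ll Q$. By Lemma A.3(i), the distance between $P_{(\delta,x_c)}$ and $P_{(0,x_c)}$ is $O(\delta^{2-\beta})$. Thus $P_{(0,x_c)}\ll Q$.

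Conversely, $P_{(0,\delta]}\ll P_{(0,x_c)}$, because with positive probability no jump has absolute size in $(\delta,x_c)$. As $P_{(0,\delta]}\to Q$ in total variation, we get $Q\ll P_{(0,x_c)}$. Together with Lemma A.2, this shows that
$$X^\flat:=G+R+J^{\nu_{(0,x_c)}}\quad\text{has a law equivalent to }Q. \tag{18}$$

Now $X=X^\flat+J^{\nu_{(x_c,\infty)}}$. This gives the first assertions of (i) and (iii). The second assertion of (iii) follows because $x_c$ does not depend on $(b,\beta)$, and Poisson processes with equivalent finite intensities have equivalent laws.

For (ii), first apply $D_n$ to $G$. By Lemma B.1, its variance is $(1+o(1))x_c^2/(2\log n)$. The Gaussian tail bound and the Borel–Cantelli lemma along powers of two give, almost surely,
$$\limsup_n\max_i|D_n(i/n)|\le x_c. \tag{19}$$
Here the maximum is over the filters supported in $[0,1]$. In the same way, $D_n(t)\to0$ almost surely for each fixed $t$. By (18), both statements also hold for $X^\flat$, which is independent of the visible jumps.

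A cusp $xk_\tau$ contributes $x+o(1)$ to $D_n(\tau)$, by Lemma B.1. At every $t\ne\tau$ it contributes $o(1)$, by (16). There are finitely many visible jumps, so (ii) follows.

Finally, the Borel event (19) has $Q$-probability one. By (ii), it almost surely fails for $X$ when a visible jump is present. This completes (i). ∎

### B.3 Proof of Theorem 2.2

Write $\mathcal L_n=dP_n^{\theta_n}/dQ_n$. Conditionally on $R$ and on the jumps exceeding $\delta$, deleting $J^{\nu_{(0,\delta]}}$ from $X$ changes the probability of any sample event by $O(\delta^{2-\beta})$. This is Lemma A.3(i). In the next two arguments we delete this term, let $n\to\infty$, and then let $\delta\downarrow0$.

*Upper bound in (i).* Fix $s,\eta>0$ and let $B_n=\{\mathcal L_n>n^{s+\eta}\}$, so that $Q_n(B_n)\le n^{-s-\eta}$. By (10), on $\{\|\rho\|\le M\}$ the translated set $B_n-R$ has $Q_n$-probability at most $n^{-s}$ for large $n$.

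For small $\delta$, the variable $\Lambda_u$ depends only on the sizes of the jumps exceeding $\delta$. Condition on these sizes and on $\rho$. Lemma A.4(i) applies to arbitrary sequences of sets, so its conclusion is uniform over the translates. Dominated convergence and tightness of $\|\rho\|$ give
$$\mathbb P\big(\Lambda_u<s,\ \mathcal L_n(X)>n^{s+\eta}\big)\to0. \tag{20}$$

*Lower bound in (i).* For $s>0$, the event $\{\Lambda_u>s\}$ is a countable union of events $E$ of the following form. There are disjoint compact intervals $I_1,\dots,I_m\subset(0,1)$ and numbers $y_i>0$, $t_i\in(0,1]$ with
$$\sum_i\big(y_i^2e_u(t_i)-t_i\big)>s,$$
and $E$ is the event that the interior of each $I_i$ contains a jump of absolute size greater than $y_ix_c$.

Fix such an event. Put $\Delta_i=\lfloor n^{1-t_i}\rfloor/n$, $\ell_i=\lfloor(\Delta_i\log n)^{-1}\rfloor$ and $p=H+\varepsilon_n$. For $t\in I_i\cap\Delta_i\mathbb Z$, let $\xi_i(t)$ be $F_{p,\ell_i}^{\Delta_i}X(t)$ divided by its standard deviation under $Q_n$. Define
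$$A_n=\bigcap_{i=1}^m\Big\{\max_t|\xi_i(t)|>y_i\sqrt{2e_u(t_i)\log n}\Big\}.$$
We have $\Delta_i^{1-H}\ell_i^{1-p}\to0$. By (17), the correlations under $Q_n$ between statistics from different intervals tend to zero uniformly. A Gaussian tail bound and a union bound yield
$$Q_n(A_n)\le n^{\sum_it_i-\sum_iy_i^2e_u(t_i)+o(1)}=o(n^{-s}).$$

On $E$, evaluate $\xi_i$ at the point of $\Delta_i\mathbb Z$ preceding the largest jump in $I_i$, whose size we denote by $x$. By Lemma B.1, this jump contributes $(1+o(1))(x/x_c)\sqrt{2e_u(t_i)\log n}$. The finitely many other jumps exceeding $\delta$ contribute $o(1)$, by (16). The process $R$ contributes at most $\|\rho\|$, by (8), and $G$ contributes a standard normal variable. Hence $\mathbb P(E,\ X\notin A_n)\to0$, and
$$\mathbb P\big(E,\ \mathcal L_n(X)\le n^s\big)\le\mathbb P(E,\ X\notin A_n)+n^sQ_n(A_n)\to0.$$
It follows that $\mathbb P(\Lambda_u>s,\ \mathcal L_n(X)\le n^s)\to0$. Also, $\mathbb P(\mathcal L_n(X)\le n^{-\eta})\le n^{-\eta}$. Combining these bounds with (20) on a fine finite grid of values of $s$ proves (i).

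*Claim (ii).* By Lemma A.2 we may omit the past in both models. Let $\nu'$ correspond to $(b',\beta')$, and consider
$$U_\delta=G+J^{\nu_{(0,\delta]}}+J^{\nu'_{(\delta,\infty)}}.$$
The Poisson processes on $[0,1]$ with jump intensities $\nu'_{(\delta,\infty)}$ and $\nu_{(\delta,\infty)}$ have equivalent laws, which do not depend on $n$. Thus the sample of $U_\delta$ is contiguous to that of $G+J^\nu$. By Lemma A.3(i),
$$d_n(U_\delta,G+J^{\nu'})\le C(\delta^{2-\beta}+\delta^{2-\beta'}).$$
Letting $\delta\downarrow0$ proves one direction of contiguity. The other follows by symmetry. ∎

### B.4 The lower bound in Theorem 3.1

Fix an interior point $(a,H,b_0,\beta_0)$ of $\mathbf K$, a sequence $\varepsilon_n\in[\underline\varepsilon_n,\overline\varepsilon_n]$, and $\eta\in(0,1)$. Let $\nu^0$ be the corresponding Lévy measure, $y_n=(1-\eta)x_n$, and $N'=\nu^0(|x|>y_n)$.

For $z\in\mathbb R$, put $\beta_z=\beta_0(1+z/\sqrt{N'})$. Choose $b_z$ so that the Lévy measure $\nu^z$ of $b_zZ^{\beta_z}$ satisfies $\nu^z(|x|>y_n)=N'$. Then $\log(b_z/b_0)=O(\log N'/\sqrt{N'})\to0$. So $\theta_z=(a,H,b_z,\beta_z,\varepsilon_n)$ lies in $\Theta_n$ for large $n$. Neither the kernel $k_s$ nor $x_n$ depends on $z$.

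We make two changes to the law of $X$ under $\theta_z$, each of which costs $o(1)$ in $d_n$.

First, we delete the jumps in $[0,1]$ of absolute size at most $y_n$. By Lemma A.3(ii), this costs $O(y_n^{2-\beta_z})$.

Second, we replace $R$ by its version under $\theta_0$. Split both Lévy measures into $\nu^z\wedge\nu^0$ and a remainder. By (9), Lemma A.2 and dominated convergence, the drifts produced by the remainders tend to zero in probability. For domination one may use a sum of two stable densities with indices slightly below and above $\beta_0$. Since a drift $h$ changes the law of $W$ by at most $\|h\|$ in total variation, the cost is again $o(1)$.

The resulting sample is generated from the variables $E_j=\log(|\Delta L_{\tau_j}|/y_n)$, where $\tau_j$ runs through the remaining jumps in $[0,1]$, by a randomization that does not depend on $z$. The number of these variables is Poisson with mean $N'$, and they are independent exponentials with rate $\beta_z$. Their log-likelihood ratio is
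$$\sum_j\Big[\log\Big(1+\frac z{\sqrt{N'}}\Big)-\frac{z\beta_0E_j}{\sqrt{N'}}\Big]=z\,\frac{\sum_j(1-\beta_0E_j)}{\sqrt{N'}}-\frac{z^2}2+o_{\mathbb P}(1).$$
This experiment is locally asymptotically normal with information one. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then gives, for any estimators $\widehat z$ and any $c>0$,
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{z\in I}\ \mathbb E_z\,w\big(c(\widehat z-z)\big)\ge\mathbb E\,w(c\,\mathcal N).$$

Take $\widehat z=\sqrt{N'}(\widehat\beta/\beta_0-1)$. Since $N_n(\theta_z)=(1-\eta)^{\beta_z}N'$, for large $n$ we have
$$\sqrt{N_n(\theta_z)}\,|\widehat\beta/\beta_z-1|\ge(1-\eta)|\widehat z-z|.$$
As $w$ is bounded, the two changes of law affect the risks by $o(1)$. Letting $\eta\downarrow0$ proves the lower bound for $\beta$.

For $\overline H$, use $\overline H_z=\overline H_0-z/(\beta_0\sqrt{N'})+O(1/N')$ and the uniform continuity of $w$. The parameters $a,H,\varepsilon_n$ were held fixed throughout. The matching upper bounds follow from Theorem 3.2. ∎

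### B.5 Proof of Theorem 3.2

It suffices to consider an arbitrary sequence $\theta_n\in\Theta_n$. Write $N=N_n(\theta_n)$ and $u=\varepsilon\log n\to\infty$. We take $\delta$ small depending on $\mathbf K$, and in particular $\gamma\le1/8$. The quantities $n^\varepsilon$, $N$ and $1/x_n$ are all $n^{o(1)}$, and hence smaller than any positive power of $\ell$ for large $n$. We abbreviate $F_{p,i}X=F_{p,\ell}^{1/n}X(i/n)$.

**Step 1: the pilot estimators.** The correlations of the Gaussian increments are square summable. Also, $\operatorname{Cov}(|\xi|,|\xi'|)\le\operatorname{Corr}(\xi,\xi')^2$ for jointly Gaussian standard normal variables. So the version of $A_m$ computed from $G$ has relative error $O_{\mathbb P}(n^{-1/2})$. The stable component changes $A_m$ by $O_{\mathbb P}(n^{-\overline H})=O_{\mathbb P}(n^{-H-1/2})$, since it has a finite first moment. Therefore
$$|\widehat H-H|+|\widehat a-a|=O_{\mathbb P}(n^{-1/2}\log n).$$

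One coefficient of the filter equals one. By (15) and Parseval's identity on $[-\pi,\pi]$, this gives $\sigma_p\ge cn^{-H}$.

Construct $\widehat G'$ and an independent copy $G'$ of $G$ from the same Gaussian spectral measure, using the representation on the unit grid that underlies (15). We have $|m(\lambda)|\le C\min(1,\ell|\lambda|)$. Differentiating in $(a,H)$ shows that $\widehat\sigma_p/\sigma_p-1$ is $O_{\mathbb P}(\ell^2n^{-1/2}\log^2n)$, uniformly in $p$. The same bound holds for the conditional standard deviation of $F_{p,i}(\widehat G'-G')/\sigma_p$. By the Gaussian maximal inequality,
$$\max_p|\widehat\sigma_p/\sigma_p-1|+\max_{p,i}|F_{p,i}(\widehat G'-G')|/\sigma_p=O_{\mathbb P}(n^{-1/3}). \tag{21}$$

**Step 2: reduction to isolated jumps.** Define
$$g_{p,i}(s)=\frac{F_{p,i}k_s}{\sigma_p\sqrt{2\log n}},\qquad\xi^c_{p,i}=\frac{F_{p,i}(G+\sqrt{c^2-1}\,G')}{c\,\sigma_p\sqrt{2\log n}}.$$
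The function $k_s$ is $\alpha$-Hölder, so $|g_{p,i}(s)|\le Cn^\varepsilon\ell^\alpha$. For $i-ns\ge2\ell$, (16) gives the bound $Cn^\varepsilon\ell(i-ns)^{\alpha-1}$. For $ns\ge i+\ell$ the response vanishes. Since $\alpha<1/2$, for large $n$ we obtain
$$|g_{p,i}(s)|\le\min\big(\ell,\ \ell^2|i-ns|^{-1/2}\big),\qquad s\in[-1,1]. \tag{22}$$

Call a jump $(s,x)$ big if $s\in[-1,1]$ and $|x|>\ell^{-2}$. Its window is $\mathcal W(s)=\{i\in\mathbb Z:|i-ns|\le\ell^{10}\}$. We bound the other contributions to the normalized filter.

* *Jumps before time $-1$.* Apply (9) with $\varphi_s=k_s'\in L_2[0,1]$. These jumps produce a $1/2$-Hölder path with a tight Hölder constant. They contribute $O_{\mathbb P}(n^H(\ell/n)^{1/2})=O_{\mathbb P}(1/\ell)$.

* *Jumps in $[-1,1]$ that are not big.* By (22), each contributes at most $1/\ell$. Their sum $S$ has variance at most $C\ell^4n^{-1}\log n\le\ell^{-2}$. Symmetry and the inequality $\cosh y-1\le y^2$ for $|y|\le1$ give $\mathbb Ee^{\pm\ell S}\le e$. The maximum over $(p,i)$ is thus $O_{\mathbb P}(\ell^{-1}\log n)$.

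* *Big jumps outside their windows.* With high probability there are at most $\ell^4$ big jumps, of total absolute size at most $\ell^2$. By (22), they contribute at most $1/\ell$.

Together with (21), this gives, uniformly in $c\ge1$, $p$ and $i$,
$$\frac{F_{p,i}X^c}{\sigma_p\sqrt{2\log n}}=\xi_{p,i}^c+\frac1c\sum_{(s,x)\text{ big},\ i\in\mathcal W(s)}x\,g_{p,i}(s)+O_{\mathbb P}(\ell^{-1/2}). \tag{23}$$

With high probability, the big jumps are at least $n^{-1/4}$ apart, and none is within $\ell^{11}/n$ of $0$, $1$ or the time of a block endpoint. On this event, each big jump in $(0,1)$ has its window inside one block, and no block contains two windows. The windows of big jumps before time zero do not meet $\{0,\dots,n\}$.

Next, $\xi_{p,i}^c=c^{-1}\xi_{p,i}+\sqrt{1-c^{-2}}\,\xi'_{p,i}$, where $\xi$ and $\xi'$ are the normalized filters of $G$ and $G'$. Hence
$$\mathbb P\Big(\sup_{c\ge1}|\xi^c_{p,i}|>y\Big)\le\mathbb P\big(\xi_{p,i}^2+\xi_{p,i}'^2>y^2\big)=n^{-y^2}.$$
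With high probability, all these suprema are at most $1+\gamma/2$. Indices outside the windows then have no effect on $T(c)$. The windows of the big jumps contain $O(\ell^{14}\log^2n)$ pairs $(p,i)$ and are independent of the noise. So with high probability the suprema in these windows are at most $4\sqrt\delta=4\gamma^2$.

**Step 3: the response to one jump.** Uniformly in $s\in(0,1)$,
$$\max_{p\in\mathcal P_n,\ i\in\mathcal W(s)}|g_{p,i}(s)|=(1+o(1))/x_n. \tag{24}$$
The left side has period $1/n$ in $s$, so we may take $s$ near $1/2$. The upper bound follows from (8), because $\|h_s\|^2=(1+o(1))\kappa_0^2V_n$ by Lemma A.1. For the lower bound, apply Lemma B.1 with $i=\lfloor ns\rfloor$ and the $p\in\mathcal P_n$ nearest to $H+\varepsilon$. By (12), $V(\ell/n)=o(V_n)$.

Let $\bar\xi^c_{p,i}$ be $\xi^c_{p,i}$ clipped to $[-4\gamma^2,4\gamma^2]$. With $G$ and $G'$ defined on the whole line, put
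$$\varphi_c(s,x)=f\Big(\max_{p\in\mathcal P_n,\ i\in\mathcal W(s)}\big|x\,g_{p,i}(s)/c+\bar\xi_{p,i}^c\big|\Big).$$
Write $y=|x|/x_n$. By (24) and $4\gamma^2\le\gamma/2$, for large $n$,
$$\mathbf 1\{y/c>1+3\gamma\}\le\varphi_c(s,x)\le\mathbf 1\{y/c>1\}. \tag{25}$$
The function $f$ is Lipschitz and eventually constant, and only $O_{\mathbb P}(N)$ jumps have $y>1/2$. Hence (21) and (23) yield
$$\sup_{c\ge1}\Big|T(c)-\sum\varphi_c(s,x)\Big|=O_{\mathbb P}(N\ell^{-1/2})=o_{\mathbb P}(1/\log n). \tag{26}$$
Here and below, sums extend over all jumps in $(0,1)$. With high probability, the sum in (26) vanishes for all $c>n$.

**Step 4: centering and fluctuations.** Let
$$\Psi(s,x)=\varphi_1(s,x)-\beta\int_1^\infty\varphi_c(s,x)\frac{dc}c,\qquad\overline\Psi(s,x)=\mathbb E\,\Psi(s,x).$$
By (26),
$$U:=T(1)-\beta\int_1^nT(c)\frac{dc}c=\sum\Psi(s,x)+o_{\mathbb P}(1).$$
The law of the array $\xi^c$ does not depend on $c$, as in (7). Thus $\mathbb E\varphi_c(s,x)=\mathbb E\varphi_1(s,x/c)$, and the homogeneity of $\nu$ gives
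$$\int\mathbb E\varphi_c(s,x)\,\nu(dx)=c^{-\beta}\int\mathbb E\varphi_1(s,x)\,\nu(dx).$$
Since $\beta\int_1^\infty c^{-1-\beta}dc=1$, we obtain the exact identity
$$\int\overline\Psi(s,x)\,\nu(dx)=0\qquad\text{for every }s. \tag{27}$$

Now condition on the jumps, and let $N^*=O_{\mathbb P}(N)$ be the number of those with $y>1$. By (25), only these have $\Psi\ne0$, and $\varphi_c$ depends on the noise only if $1<y/c\le1+3\gamma$. So $\Psi(s,x)$ is a Lipschitz function of the variables $(\xi,\xi')$ in its window, with constant $C/\gamma$ in the maximum norm. Its gradient therefore has $\ell_1$ norm at most $C/\gamma$.

We apply the Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E[\nabla\phi^T\Sigma\nabla\phi]$, where $\Sigma$ is the covariance matrix of the arguments. Covariances within a window are at most $1/(2\log n)$. On the separation event of Step 2, covariances between different windows are $O(\ell^2n^{-3/4})$, by (17). Consequently,
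$$\operatorname{Var}\Big(\sum\Psi\ \Big|\ L\Big)\le C_\delta\Big(\frac{N^*}{\log n}+(N^*)^2\ell^2n^{-3/4}\Big)=o_{\mathbb P}(N).$$
This shows that $U=\sum\overline\Psi+o_{\mathbb P}(\sqrt N)$.

Compare $\overline\Psi$ with $\Psi^\circ(x)=(1-\beta\log y)\mathbf 1\{y>1\}$. Under $\nu/N$ restricted to $\{y>1\}$, the variable $\beta\log y$ is standard exponential. Hence $\int\Psi^\circ d\nu=0$, and
$$\zeta_n:=N^{-1/2}\sum\Psi^\circ\ \Rightarrow\ \mathcal N,\qquad\mathbb E\zeta_n^2=1.$$
By (25),
$$|\overline\Psi-\Psi^\circ|\le\mathbf 1\{1<y\le1+3\gamma\}+6\gamma\mathbf 1\{y>1\}.$$
By (27), the Poisson sum $\sum(\overline\Psi-\Psi^\circ)$ is centered. Its variance is at most $C\gamma N$, where $C$ is an absolute constant.

Finally, by (25) and (26), the integral $\int_1^nT(c)c^{-1}dc$ lies between $\sum\log_+(y/(1+3\gamma))$ and $\sum\log_+y$, up to $o_{\mathbb P}(1)$. It therefore equals $(N/\beta)(1+O(\gamma)+o_{\mathbb P}(1))$, again with an absolute constant. We conclude that
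$$\sqrt N\,\frac{\widehat\beta_\delta-\beta}\beta=\frac{\sqrt N\,U}{\beta\int_1^nT(c)c^{-1}dc}=\zeta_n+r_n,$$
where $r_n$ is tight and $\limsup_n\mathbb P(|r_n|>\gamma^{1/4})\le C\gamma^{1/2}$. Since $w$ is bounded and uniformly continuous, this proves the claim for $\beta$.

**Step 5: the Hurst parameter.** Let $m\in\{\ell',\ell\}$. The kernel $n^H[k_s((i+m)/n)-k_s(i/n)]$ also satisfies (22), so the three bounds of Step 2 apply to these increments. For a big jump time $s\in(0,1)$, the largest increment of $k_s$ at lag $m$ lies between $((m-1)/n)^\alpha$ and $(m/n)^\alpha$. The largest absolute jump $x^*$ in $(0,1)$ is bounded away from zero and infinity in probability.

For an upper bound on $A_m^*$, use that the largest Gaussian increment is $O_{\mathbb P}((m/n)^H\sqrt{\log n})$. For a lower bound, use only the increment at the largest jump. Its Gaussian part is $O_{\mathbb P}((m/n)^H)$, which is $o_{\mathbb P}((m/n)^\alpha)$. Together these give
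$$\Big|\log\frac{A_m^*}{x^*(m/n)^\alpha}\Big|=O_{\mathbb P}\Big(\frac1m+e^{-(1-\delta)u}\sqrt{\log n}\Big).$$
Hence $\widehat\alpha-\alpha=O_{\mathbb P}(\ell^{-1/2}+e^{-(1-\delta)u})$.

We have $N\le Ce^{\beta u}$, and $1-\delta>\max_{\mathbf K}\beta/2$ for small $\delta$. This error is therefore $o_{\mathbb P}(N^{-1/2})$. As $\overline H=\alpha+1/\beta$, it follows that
$$\beta\sqrt N\,\big(\widehat{\overline H}_\delta-\overline H\big)=-\sqrt N\,\frac{\widehat\beta_\delta-\beta}\beta+o_{\mathbb P}(1),$$
which completes the proof. ∎
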